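\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Low-Rank Methods under Uniform Noise:\\ Learning the Normal Subspace at a Dimension-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank event detection assumes that normal observations lie in an $r$-dimensional subspace of $\R^n$, up to noise that is uniform on $[-\Delta,\Delta]$ in each coordinate. We determine how accurately the subspace can be learned from $m$ observations. The classical mean squared error of principal component analysis is of order $\Delta^2nr/m$. We show that under uniform noise the optimal error is of order $\Delta^2(r^2/m+nr^2/m^2)$. In particular, the ambient dimension disappears as soon as $m\ge n$. The upper bound is attained in polynomial time, for every subspace and every condition number, provided that each normal direction is at least as strong as the noise in a single coordinate. It is matched up to a constant factor by a lower bound for $r\ge3$ and $n\ge2r$, once $m$ exceeds the learnability threshold by a polylogarithmic factor. The bounds continue to match when Gaussian noise is added. The algorithm uses subsampled point-to-subspace fits to turn each observation into an exactly unbiased one, whose total noise variance is governed by the rank.
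\end{abstract}

\section{Introduction}

When a large network of sensors is monitored, a model of normal behaviour is first learned from past readings, and new readings are then tested against it. In the framework of Marecek, Maroulis, Kalogeraki, and Gunopulos \cite{source}, the $n$ readings of a normal day form a point of an $r$-dimensional subspace, perturbed by noise that is uniform on $[-\Delta,\Delta]$. The same model describes a quantiser with subtractive dither exactly \cite{schuchman}. The subspace is fitted by interval-constrained factorisation \cite{maco}, and the test is a subsampled point-to-subspace query. The guarantees of \cite{source} cover the test for a given subspace and the stationarity of the factorisation. They leave open how well the subspace can be learned from $m$ days, and what is gained from the noise being uniform.

For Gaussian noise of the same size, the answer is classical. A normal day lies at squared distance of order $\Delta^2nr/m$ from the subspace found by principal component analysis (PCA), and no method does better \cite{cmw,vulei,reisswahl}. Uniform noise has infinite Fisher information, so one may hope for more. There are four obstacles.
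(1) Each day brings $r$ new unknown coefficients. Their errors do not shrink as the history grows, so any bias they cause will persist \cite{neymanscott}.
(2) Consistency with the intervals is a weak requirement. A subspace can fit the whole history and still have error of order $m^{-2/(r+1)}$.
(3) The subspace may be concentrated on a few sensors, and its directions may differ in strength by any factor.
(4) Real noise is at best close to uniform.

We show that the optimal error is of order
\begin{equation}\label{eq:headline}
\Delta^2\left(\frac{r^2}{m}+\frac{nr^2}{m^2}\right).
\end{equation}
This improves on the classical rate by a factor of order $\min\{m,n\}/r$. Although the subspace has $r(n-r)$ parameters, for $m\ge n$ it is no harder to learn than an $r$-dimensional subspace of $\R^{2r}$.

The paper contributes:
\begin{itemize}
\item a transformation that removes most of the noise from an observation, while keeping its first two moments exactly unbiased, however wrong the current subspace is;
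\item a polynomial-time estimator that attains \eqref{eq:headline} with no logarithmic factor in the error, no incoherence assumption, and no dependence on the condition number;
\item a matching lower bound, together with the exact order of the deterioration caused by additional Gaussian noise;
\item a bound on the false alarms of the subsampled test when the subspace is learned, and a covariance estimator for which dithered quantisation costs only a constant factor once $m\ge n$.
\end{itemize}

\section{An Approach}

\subsection{A Model}

Vectors are columns, $|v|$ is the Euclidean norm, and $\|A\|$ is the operator norm. We write $P_W$ for the orthogonal projection onto $W$, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. Let $n\ge3$ and $1\le r<n$. The history consists of $m$ independent copies of
\begin{equation}\label{eq:model}
x=z+\eta+u,\qquad z=R^\top c,
\end{equation}
where $R\in\R^{r\times n}$ is unknown and $c,\eta,u$ are independent. The vector $u$ is uniform on $[-\Delta,\Delta]^n$, and $\eta\sim N(0,\sigma^2I)$ with $0\le\sigma\le\Delta$. The noise model of \cite{source} is the case $\sigma=0$. We assume that
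\begin{equation}\label{eq:ass}
\E cc^\top=I_r,\qquad
\|\ip{c}{a}\|_{L^q}\le K\sqrt q\,|a|\quad(a\in\R^r,\ q\ge1),\qquad
RR^\top\succeq\lambda I_r,\quad\lambda\ge\Delta^2 .
\end{equation}
The coefficients $c$ need not be centred. The last condition says that the energy of each normal direction, summed over all $n$ readings, is at least $\Delta^2$.

The normal subspace $V$ is the row space of $R$. The error of an $r$-dimensional subspace $W$ is
\[
\err(W)=\E|z-P_Wz|^2=\|(I-P_W)R^\top\|_F^2 .
\]
It also controls the angles between $W$ and $V$, because
\begin{equation}\label{eq:angles}
\err(W)\ge\lambda\|(I-P_W)P_V\|_F^2=\tfrac\lambda2\|P_W-P_V\|_F^2 .
\end{equation}
The algorithms know only $r$ and $\Delta$. In the algorithms and the proofs, we choose units so that $\Delta=1/2$.

\subsection{The Framework}

Given a rough subspace $W$, we improve it with three components.
\begin{enumerate}
\item A \emph{predictor} fits a point of $W$ to a random third of the readings of one day. This point predicts another third.
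\item A \emph{corrector} keeps a prediction if it is within $1/2$ of the reading. Otherwise, it shifts the prediction by the integer that brings it within $1/2$. The result is unbiased, and its variance is at most the absolute error of the prediction.
\item A \emph{spectral component} applies PCA to the corrected days, with an adjustment of the diagonal.
\end{enumerate}
A better subspace gives better predictions, hence less noise and a better subspace again. We iterate $O(\log\log n)$ times on disjoint batches of days.

\section{The Algorithms}

\subsection{Refining One Observation}

Let $\rho(s)=s_++s_+^2$, where $s_+=\max\{s,0\}$. For a set $S$ of coordinates, the \emph{tube fit} on $S$ is the solution $(w,t)$ of
\begin{equation}\label{eq:fit}
\min_{w\in W,\ t\ge0}\quad\frac n2t^2+\sum_{j\in S}\rho\bigl(|x_j-w_j|-\tfrac12-t\bigr).
\end{equation}
The optimal $t$ is unique, and among the optimal $w$ we take the one of least norm. Both are found by convex quadratic programming. The optimal value is zero exactly when the point-to-subspace test of \cite{source} accepts $x$ on $S$.

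Say that $S$ \emph{pins} coordinate $j$ if $|v_j|\le|v_S|$ for every $v\in W$, where $v_S$ is the restriction of $v$ to $S$. This can be checked by linear algebra. Algorithm~\ref{alg:refine} corrects the pinned readings and leaves the others alone.

\begin{algorithm}[ht]
\caption{Unbiased refinement of one observation}\label{alg:refine}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^n$ and an $r$-dimensional subspace $W$
\ENSURE $\tilde x\in\R^n$ and a diagonal matrix $D$
\STATE assign the coordinates independently and uniformly to folds $S_0,S_1,S_2$, indexed modulo $3$
\FOR{$a=0,1,2$}
\STATE compute the tube fit $(w,t)$ on $S_{a+1}$
\FOR{$j\in S_a$}
\IF{$S_{a+1}$ pins $j$}
\STATE let $k_j$ be the integer nearest to $x_j-w_j$, and put $\hat u_j=x_j-w_j-k_j$
\STATE set $\tilde x_j=w_j+k_j$ and $D_{jj}=2k_j\hat u_j$
\ELSE
\STATE set $\tilde x_j=x_j$ and $D_{jj}=-1/12$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
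\end{algorithm}

If two folds predicted each other, their errors could be correlated, which would bias PCA. With three folds in a cycle, the errors are pairwise uncorrelated.

\subsection{Learning the Subspace}

Algorithm~\ref{alg:learn} starts with ordinary PCA on a small batch. It spends half of the history on its last round.

\begin{algorithm}[ht]
\caption{Learning the normal subspace}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE $m$ observations and the rank $r$
\ENSURE an $r$-dimensional subspace $\hat V$
\STATE put $J=\lceil12\ln\log_2n\rceil$
\FOR{$l=J,J-1,\dots,1$}
\STATE take $b_l=\lfloor m/(2l^2)\rfloor$ unused observations $x_i$
\STATE if $l=J$, put $(\tilde x_i,D_i)=(x_i,-I/12)$; otherwise, obtain $(\tilde x_i,D_i)$ from independent runs of Algorithm~\ref{alg:refine} with the current $W$
\STATE form $M=b_l^{-1}\sum_i(\tilde x_i\tilde x_i^\top+D_i)$
\STATE let $W$ be spanned by eigenvectors for the $r$ largest eigenvalues of $M$
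\ENDFOR
\RETURN $\hat V=W$
\end{algorithmic}
\end{algorithm}

\section{An Analysis}

We first show that consistency with the intervals does not by itself give a good subspace.

\begin{prop}\label{prop:feas}
For every $r$ and $m$, there is an instance with $\sigma=0$ and Gaussian $c$, and an $r$-dimensional subspace $W$, such that $\err(W)\ge\Delta^2m^{-2/(r+1)}/(Cr)$, and yet with probability $0.99$ all $m$ observations are within $\Delta$ of $W$ in the supremum norm. Here $C$ is an absolute constant.
\end{prop}

\begin{proof}
It suffices to use $n=r+1$ coordinates, since further coordinates can carry noise alone. Let $z$ be standard Gaussian on $\mathbf 1^\perp$. Let $W=a^\perp$, where $a=(1+\tau,1-\tau,1,\dots,1)$ and $\tau=\frac12(200m)^{-1/n}$. Then $\err(W)=2\tau^2/|a|^2\ge\tau^2/n$.

The supremum distance from $x$ to $W$ is $|\ip au+s|/n$, where $s=\ip az\sim N(0,2\tau^2)$. Given $s$, it exceeds $1/2$ only if $u$ lies in a simplex of volume $|s|^n/(n!\prod_ja_j)$ at a corner of the cube. The probability of this is at most $\frac43\tau^n\E e^{|s|/\tau}\le8\tau^n$. A union bound completes the proof.
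\end{proof}

Our main result is that Algorithm~\ref{alg:learn} does much better. Informally, it performs as PCA would if the total noise variance $n\Delta^2$ of a day were replaced by $\Delta^2(r+nr/m)+n\sigma\Delta$. Define
\begin{equation}\label{eq:rate}
\epsilon^2=\frac{r\Delta^2}{m}\left(r+\frac{nr}{m}+\frac{n\sigma}{\Delta}\right).
\end{equation}
For $\sigma=0$, this is \eqref{eq:headline}. For $\sigma=\Delta$ and $m\ge r$, it has the order of the classical rate.

\begin{thm}\label{thm:upper}
There is a constant $C_0$, depending only on $K$, with the following property. Assume \eqref{eq:model} and \eqref{eq:ass}, and put $L=C_0\ln^6(mn)$. If $m\ge Lr$ and $\epsilon^2\le r\lambda/L$, then with probability at least $0.99$, Algorithm~\ref{alg:learn} returns a subspace with
\[
\err(\hat V)\le C_0\,\epsilon^2 .
\]
\end{thm}

\begin{proof}[Outline]
The tube fit is determined by a small set of readings. A sampling argument from computational geometry then bounds the sum of its absolute errors, each capped at $1$, by a multiple of $T=r+n\sigma+\sqrt{n\err(W)}$. Hence $T$ is the order of the total noise variance after refinement. As there is no bias, one round gives $\err=O(rT/m)$. The fixed point of these two relations is \eqref{eq:rate}. Appendix~\ref{app:upper} contains the full proof.
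\end{proof}

Next, we show that no estimator does better, whatever its run-time.

\begin{thm}\label{thm:lower}
Let $r\ge3$, $n\ge2r$, $m\ge1$, $\lambda\ge\Delta^2$, $0\le\sigma\le\Delta$, and $c\sim N(0,I_r)$. For every estimator $\hat V$ of dimension $r$, there is an $R$ with $RR^\top\succeq\lambda I$ such that, with probability at least $0.9$,
\[
\err(\hat V)\ge\min\{\epsilon^2,r\lambda\}/C,
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}[Outline]
We tilt a fixed subspace at random and bound the information that the history carries about the tilt. Each term of \eqref{eq:rate} needs its own information bound. Appendix~\ref{app:lower} contains the full proof.
\end{proof}

When $RR^\top=\lambda I$, every subspace has error at most $r\lambda$. The condition $\epsilon^2\le r\lambda/L$ in Theorem~\ref{thm:upper} therefore asks that we are a polylogarithmic factor beyond the point where accurate learning becomes possible. For $\sigma=0$ and $\lambda=\Delta^2$, that point is $m\asymp\sqrt{nr}$. Under Gaussian noise, it is $m\asymp n$.

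\section{Consequences for Monitoring}

\subsection{False Alarms}

The test of \cite{source} picks $s$ coordinates uniformly at random. It raises an alarm if no point of the subspace is within $\Delta$ of the new observation on all of them. With the true subspace and $\sigma=0$, there are no false alarms. With the learned subspace, we have:

\begin{cor}
Let $\sigma=0$. On the event of Theorem~\ref{thm:upper}, the test with $\hat V$ raises an alarm on a new normal day with probability at most $Cs\,(r/m+r/\sqrt{mn})$, where $C$ depends only on $K$.
\end{cor}

\begin{proof}
Put $d=z-P_{\hat V}z$. Given $z$, the point $P_{\hat V}z$ violates coordinate $j$ with probability at most $|d_j|/(2\Delta)$. A union bound and the Cauchy--Schwarz inequality bound the probability of an alarm by $s\sqrt{\err(\hat V)/n}/(2\Delta)$.
\end{proof}

With the classical rate, the same argument gives only $Cs\sqrt{r/m}$.

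\subsection{Quantised Sensing}

Let $\Sigma=\E zz^\top$ and $\hat\Sigma=P_{\hat V}MP_{\hat V}$, where $M$ comes from the last round.

\begin{cor}\label{cor:cov}
Let $\sigma=0$. Under the hypotheses of Theorem~\ref{thm:upper}, with probability at least $0.98$,
\[
\|\hat\Sigma-\Sigma\|_F^2\le C\left(\frac{(\tr\Sigma)^2}{m}+\|\Sigma\|\,\frac{\Delta^2r^2}{m}\Bigl(1+\frac nm\Bigr)\right),
\]
where $C$ depends only on $K$.
\end{cor}

The proof is at the end of Appendix~\ref{app:upper}. The first term is the usual error with noiseless data. It dominates when $m\ge n$ and the non-zero eigenvalues of $\Sigma$ are of the same order.

\subsection{Missing Readings}

Suppose that $\sigma=0$, that $|z_j|\le\alpha$ always, and that each reading is present independently with probability $p$, where $\alpha$ and $p$ are known. Let $o_j$ indicate that reading $j$ is present. We run the tube fit on the readings that are present, clip its predictions to $[-\alpha,\alpha]$, and put, for every $j$,
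\[
\tilde x_j=w_j+\frac{o_jk_j}{p},\qquad
D_{jj}=\frac{o_j(k_j^2+2k_j\hat u_j)}{p}-\frac{o_jk_j^2}{p^2}.
\]
The first round uses $w=0$. Theorem~\ref{thm:upper} then holds with $C_0$ depending also on $p$ and $\alpha/\Delta$, as we verify at the end of Appendix~\ref{app:upper}.

\section{Related Work}

Minimax rates for PCA under Gaussian noise are given in \cite{cmw,vulei}, and the reconstruction error is studied in \cite{reisswahl}. Our perturbation argument is of the variational kind used in \cite{vulei,reisswahl}. The diagonal bias caused by unequal noise variances is treated under incoherence in \cite{hetero}. For smooth non-Gaussian noise, a non-linear map applied to each entry improves PCA by a factor determined by the Fisher information \cite{perry,montanari}. Those results assume that this information is finite, and they do not change the dependence on the dimension.

Fast rates under uniform noise are well known when the design is given. See \cite{rangan} for consistent reconstruction, \cite{yi} for the Chebyshev estimator, and \cite{cv,cs} for adaptive location estimation and regression. Our term $nr^2/m^2$ is the cost of $n$ such regressions. The term $r^2/m$ arises because the coefficients are hidden. Covariance estimation from dithered quantised samples is studied in \cite{dirksen,chen}, with bounds that grow with the dimension. We are not aware of an earlier dimension-free rate for \eqref{eq:model}.

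Several ingredients come from elsewhere. The corrector is a lattice form of the distance-adaptive quantiser of Mayekar, Suresh, and Tyagi \cite{mayekar}, in which side information reduces the variance of an unbiased estimate. Here the side information has to be extracted from the same noisy vector, and second moments must be unbiased as well. Splitting data into three parts to remove bias appears in semiparametric estimation \cite{newey}. The tube fit is a variant of $\nu$-support-vector regression \cite{scholkopf}. We analyse it by the comparison of two sampling rates due to Clarkson and Shor \cite{clarksonshor}; see also \cite{bousquet}. The count of unpinned coordinates follows the leave-one-out argument of \cite{cohen}.

\section{Conclusions}

We have determined the optimal error for learning the subspace behind low-rank event detection under uniform noise. It is independent of the number of readings per day once the history is at least that long. Its order is unchanged by Gaussian noise of standard deviation up to $\Delta r/\min\{m,n\}$.

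The results are theoretical, and we have made no attempt to optimise the constants. We have not settled the lower bound $r^2/m$ for $r\le2$, the case $\lambda\ll\Delta^2$, the case of unknown $\Delta$, or the optimal dependence on the fraction of missing readings.

\appendices

\section{Proof of the Main Theorem}\label{app:upper}

We prove Theorem~\ref{thm:upper} in five steps:
\begin{enumerate}
\item The refinement is unbiased.
\item The tube fit predicts well.
\item The refined noise has small moments.
\item One round improves the subspace.
\item The rounds reach the rate \eqref{eq:rate}.
\end{enumerate}
Recall that $\Delta=1/2$, so $\lambda\ge1/4$ and $\sigma\le1/2$. Put $\ell=\ln(mn)$. Constants $C$ depend only on $K$ and may change from line to line. We use three standard facts.
\begin{itemize}
\item[(F1)] If $X$ is a sum of independent variables with values in $[0,\beta]$, then $\|X\|_{L^q}\le C(\E X+q\beta)$ for $q\ge1$. This follows from Bernstein's inequality.
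\item[(F2)] For independent, centred, symmetric $n\times n$ matrices $X_i$, we have \cite{tropp}
\[
\E\Bigl\|\sum_iX_i\Bigr\|\le C\sqrt{\ln n}\,\Bigl\|\sum_i\E X_i^2\Bigr\|^{1/2}+C\ln n\,\bigl(\E\max_i\|X_i\|^2\bigr)^{1/2}.
\]
\item[(F3)] If $b\ge C(r+\ln(1/\delta))$, then $b$ independent copies of $c$ satisfy $\frac12I\preceq b^{-1}\sum_ic_ic_i^\top\preceq2I$ with probability at least $1-\delta$ \cite[Theorem 5.39]{vershynin}.
\end{itemize}

\subsection*{Step 1. The refinement is unbiased}

In Steps 1 and 2, fix $W$ and $y=z+\eta$, so that $x=y+u$. Put $\xi=\tilde x-y$. For a tube fit $(w,t)$, put $e=y-w$.

\begin{lem}\label{lem:unbiased}
Condition on the folds and on the noise outside $S_a$. Then the pairs $(\xi_j,D_{jj})$, $j\in S_a$, are independent, with
\[
|\xi_j|\le1,\qquad\E\xi_j=0,\qquad\E(\xi_j^2+D_{jj})=0 .
\]
If $j$ is pinned, then also $\E\xi_j^2\le\min\{|e_j|,1\}$ and $|D_{jj}|\le|e_j|+1$. Without this conditioning, $\E\xi=0$ and $\E(\xi\xi^\top+D)=0$.
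\end{lem}

\begin{proof}
The conditioning fixes the fit on $S_{a+1}$, so each pair is a function of $u_j$ alone. If $j$ is not pinned, then $\xi_j=u_j$, which has variance $1/12$.

If $j$ is pinned, then $\hat u_j$ is $e_j+u_j$ reduced modulo $1$. It is therefore uniform on $[-\frac12,\frac12]$, whatever $e_j$ is. So $\xi_j=k_j-e_j=u_j-\hat u_j$ is centred and bounded by $1$. Moreover,
\begin{equation}\label{eq:second}
\E(k_j^2+2k_j\hat u_j)=\E\bigl((e_j+u_j)^2-\hat u_j^2\bigr)=e_j^2 .
\end{equation}
Since $\E\xi_j^2=\E k_j^2-e_j^2$, this gives $\E(\xi_j^2+D_{jj})=0$. The variable $k_j$ has mean $e_j$ and is supported on two adjacent integers. Its variance is thus at most the distance from $e_j$ to the nearest integer. Also $|D_{jj}|\le|k_j|\le|e_j|+1$.

Finally, two coordinates in different folds can be named so that $j\in S_a$ and $j'\in S_{a+1}$. Given the folds, $\xi_{j'}$ depends only on the noise in $S_{a+1}\cup S_{a+2}$. It is fixed by the conditioning, so $\E\xi_j\xi_{j'}=0$.
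\end{proof}

\subsection*{Step 2. The tube fit predicts well}

Let $S$ contain each coordinate independently with probability $1/3$, as each fold does. Let $(w,t)$ be the fit on $S$, and let $\nu$ be the number of coordinates that $S$ does not pin. Put
\[
d=y-P_Wy,\qquad H=\sum_{j=1}^n\rho\bigl(|d_j+u_j|-\tfrac12\bigr),\qquad\mu=\sum_{j=1}^n\min\{|e_j|,1\}.
\]

\begin{lem}\label{lem:fit}
(a) Almost surely, $\mu\le6(r+1)+7\sqrt{2nH}+6X$, where $X\ge0$ satisfies $\Prob(X>v)\le\exp(-v)$ for $v\ge0$.

(b) Every pinned $j$ satisfies $|e_j|\le2|d|+\sqrt\mu+3\sqrt H$.

(c) For every integer $q\ge1$, we have $\|\nu\|_{L^q}\le6rq$.
\end{lem}

\begin{proof}
For $j\in S$, let $s_j=(|x_j-w_j|-\frac12-t)_+$. Comparing the fit with $(P_Wy,0)$ gives
\begin{equation}\label{eq:compare}
\tfrac n2t^2+\sum_{j\in S}(s_j+s_j^2)\le H .
\end{equation}

(a) Define the active set $B(S)=\{j\in S:|x_j-w_j|\ge\frac12+t\}$. The right derivative of the objective in $t$ is non-negative at the optimum, so at most $nt$ of the $s_j$ are positive. Almost surely, at most $r+1$ coordinates satisfy $|x_j-w_j|=\frac12+t$. Indeed, $r+2$ such equations with fixed signs confine the corresponding readings to an affine subspace of $\R^{r+2}$ of dimension at most $r+1$. Hence
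\begin{equation}\label{eq:active}
|B(S)|\le r+1+nt,\qquad nt\le\sqrt{2nH}.
\end{equation}

Adding or removing terms of \eqref{eq:fit} that vanish near the fit does not change the fit. This is because a local minimum of a convex function is global, and the same holds for the norm on the convex set of minimisers. Consequently, $B(S)=B$ holds exactly when:
\begin{itemize}
\item $B\subseteq S$ and $B(B)=B$; and
\item every $j\in S\setminus B$ lies strictly inside the tube of the fit on $B$.
\end{itemize}
In that case, the fits on $S$ and $B$ agree.

The fit on $B$ depends only on $u_B$. For $j\notin B$, let $\pi_j=\pi_j(B,u_B)$ be the probability over $u_j$ that reading $j$ is not strictly inside its tube. If coordinates are sampled with probability $p$, summing over the possible active sets gives
\begin{equation}\label{eq:total}
1=\sum_B\E_{u_B}\Bigl[\mathbf 1\{B(B)=B\}\,p^{|B|}\prod_{j\notin B}(1-p\pi_j)\Bigr].
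\end{equation}
Use this identity with $p=1/6$, and note that $1-\pi/6\ge(1-\pi/3)\exp(\pi/6)$ for $0\le\pi\le1$. For our set $S$, which has $p=1/3$, we obtain
\[
\E\bigl[2^{-|B(S)|}\exp(\Pi/6)\bigr]\le1,\qquad\text{where }\Pi=\sum_{j\notin B(S)}\pi_j .
\]
By Markov's inequality, $X=(\Pi/6-|B(S)|\ln2)_+$ has the stated tail, and $\Pi\le5|B(S)|+6X$. Since the noise is uniform, $\pi_j\ge\min\{(|e_j|-t)_+,1\}$. Thus $\mu\le|B(S)|+\Pi+nt$, and \eqref{eq:active} gives (a).

(b) For $j\in S$, we have $|e_j|\le1+t+s_j$, and hence $|e_j|\le\min\{|e_j|,1\}+t+s_j$. By \eqref{eq:compare}, $|e_S|\le\sqrt\mu+3\sqrt H$. The vector $e-d$ lies in $W$, so a pinned $j$ satisfies $|e_j-d_j|\le|e_S|+|d|$.

(c) The leverage of $j$ in a set $S'\ni j$ is the supremum of $v_j^2/|v_{S'}|^2$ over $v\in W$, with $0/0=0$. The leverages are the diagonal entries of a projection of rank at most $r$, so at most $2r$ of them exceed $1/2$. If $S$ does not pin $j$, then $j\notin S$ and its leverage in $S\cup\{j\}$ exceeds $1/2$. At sampling rate $p$, therefore,
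\[
\E\nu\le\frac{1-p}{p}\sum_j\Prob\bigl(j\in S\text{ and its leverage in $S$ exceeds }\tfrac12\bigr)\le\frac{2r}{p}.
\]
A sample of rate $1/3$ can be coupled to contain $q$ independent samples of rate $1/(3q)$. Enlarging a sample cannot increase $\nu$. So $\nu^q$ is at most the product of the $q$ independent counts, and $\E\nu^q\le(6rq)^q$.
\end{proof}

\subsection*{Step 3. The refined noise has small moments}

Now let $c$ and $\eta$ be random, and put $\zeta=\tilde x-z=\xi+\eta$. Say that $(\tilde x,D)$ has \emph{noise level} $T\ge1$ if, for every unit vector $a$ and every integer $q\ge2$,
\begin{gather}
\E[\zeta\mid c]=0,\qquad\E[\zeta\zeta^\top+D\mid c]=\sigma^2I,\label{eq:P1}\\
\|\ip\zeta a\|_{L^4}\le C,\qquad\bigl\||\zeta|^2\bigr\|_{L^2}\le CT,\qquad\E\|D\|^2\le CT,\label{eq:P2}\\
\bigl\||\zeta|^2+\|D\|\bigr\|_{L^q}\le Cq(T+\sqrt n).\label{eq:P3}
\end{gather}
The unrefined pair $(x,-I/12)$ has noise level $T$ for every $T\ge n$.

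\begin{lem}\label{lem:level}
If $r+n\sigma+\sqrt{n\err(W)}\le T\le3n$, then the output of Algorithm~\ref{alg:refine} has noise level $T$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:unbiased} holds for every $y$, which gives \eqref{eq:P1}. On each fold, $\ip\xi a$ is a weighted sum of conditionally independent, centred variables bounded by $1$. This gives the first bound in \eqref{eq:P2}.

Expand $|d|^2$ in coordinates and apply Minkowski's inequality and \eqref{eq:ass}. For all $q\ge1$,
\[
\bigl\||d|^2\bigr\|_{L^q}\le Cq\bigl(\err(W)+n\sigma^2\bigr)\le CqT^2/n\le CqT .
\]
Next, $H\le|d|^2+\sum_j|d_j|\mathbf 1\{|d_j+u_j|>\frac12\}$. Given $y$, the indicators are independent and have means at most $|d_j|$. Thus $\E[H\mid y]\le2|d|^2$. By (F1), the conditional $L^q$ norm of $H$ is at most $C(|d|^2+q|d|)\le C(|d|^2+q^2)$. Therefore
\[
\E H\le CT^2/n\le CT,\qquad\|H\|_{L^q}\le C(qT^2/n+q^2).
\]
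Lemma~\ref{lem:fit}(a) now gives, for each of the three fits,
\[
\|\mu\|_{L^2}\le CT,\qquad\|\mu\|_{L^q}\le Cq(T+\sqrt n).
\]

Consider one fold. Its unpinned coordinates contribute at most $\nu$ to $|\xi|^2$. Its pinned coordinates contribute a conditionally independent sum of variables in $[0,1]$, with mean at most $\mu$. By (F1) and Lemma~\ref{lem:fit}(c),
\[
\bigl\||\xi|^2\bigr\|_{L^q}\le C\bigl(rq+\|\mu\|_{L^q}\bigr).
\]
Also $\||\eta|^2\|_{L^q}\le Cqn\sigma^2\le CqT$. Finally, Lemmas~\ref{lem:unbiased} and \ref{lem:fit}(b) give $\|D\|^2\le C(1+|d|^2+H+\mu_0+\mu_1+\mu_2)$, where the $\mu_a$ belong to the three fits. These estimates imply the remaining bounds in \eqref{eq:P2} and \eqref{eq:P3}.
\end{proof}

\subsection*{Step 4. One round improves the subspace}

\begin{lem}\label{lem:round}
There is a constant $C_1$ with the following property. Let a round use $b\le m$ independent copies of a pair of noise level $T$, and let $W'$ be its output. Let $0<\delta<1$, and suppose that $b\ge C_1r/\delta$ and $\delta^2\lambda b\ge C_1\ell^2\sqrt n$. Then, with probability at least $1-\delta$:

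(i) if $\delta^2\lambda b\ge C_1\ell^2T$, then $\err(W')\le CrT/(\delta b)$;

(ii) in every case, $\err(W')\le C\ell^2rT/(\delta^2b)$.
\end{lem}

\begin{proof}
Let $G$, $Z=R^\top G$, and $\Xi$ have columns $c_i/\sqrt b$, $z_i/\sqrt b$, and $\zeta_i/\sqrt b$. Let $Q$ be the projection onto the row space of $G$. Put $P=P_V$, $\hat P=P_{W'}$, and
\[
F=\Xi Q,\qquad Y=Z+F,\qquad X_i=\zeta_i\zeta_i^\top+D_i-\sigma^2I,\qquad N=\frac1b\sum_iX_i .
\]
Since $Z=ZQ$, the matrix $Y$ has rank at most $r$, and
\begin{equation}\label{eq:decomp}
M-\sigma^2I=ZZ^\top+ZF^\top+FZ^\top+N=YY^\top-FF^\top+N .
\end{equation}

\emph{The size of the noise.} By (F3), the event $\mathcal G=\{\frac12I\preceq GG^\top\preceq2I\}$ has probability at least $1-\delta/4$. On it, $Q_{ii}\le2|c_i|^2/b$. Given $G$, the columns of $\Xi$ are independent and centred. By the Cauchy--Schwarz inequality,
\[
\E\bigl[\|F\|_F^2\mathbf 1_{\mathcal G}\bigr]\le\frac2b\,\E\bigl[|c|^2|\zeta|^2\bigr]\le\frac{CrT}{b}.
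\]
The $X_i$ are centred by \eqref{eq:P1}. By \eqref{eq:P2}, $\E|X_ia|^2\le CT$ for every unit vector $a$. Hence $\E\|NP\|_F^2\le CrT/b$ and $\|\E X_i^2\|\le CT$. Taking $q=\lceil2\ell\rceil$ in \eqref{eq:P3} gives $(\E\max_i\|X_i\|^2)^{1/2}\le C\ell(T+\sqrt n)$. So (F2) yields
\[
\E\|N\|\le C(\sqrt\gamma+\gamma),\qquad\text{where }\gamma=\ell^2(T+\sqrt n)/b .
\]
Apply Markov's inequality, and then the inequality of arithmetic and geometric means with $\lambda\ge1/4$. With probability at least $1-\delta$, the event $\mathcal G$ holds and
\begin{equation}\label{eq:event}
\|F\|_F^2+\|NP\|_F^2\le\frac{CrT}{\delta b},\qquad\|N\|\le\frac{\lambda}{32}+\frac{C\gamma}{\delta^2}.
\end{equation}

\emph{The perturbation.} Work on this event. Let $P_Y$ project onto an $r$-dimensional subspace $V_Y$ that contains the columns of $Y$. Among projections of rank $r$, the matrix $\hat P$ maximises the inner product with $M$. So \eqref{eq:decomp} gives
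\[
\|(I-\hat P)Y\|_F^2\le\|F\|_F^2+\ip{N}{\hat P-P_Y}.
\]
On $\mathcal G$, every subspace $U$ satisfies $\err(U)\le2\|(I-P_U)Z\|_F^2$. It follows that
\begin{equation}\label{eq:basic}
\err(V_Y)\le2\|F\|_F^2,\qquad\err(W')\le8\|F\|_F^2+4\ip{N}{\hat P-P_Y}.
\end{equation}

Let $U$ have dimension $r$, and put $s=\|(I-P_U)P\|_F$. Write $P_U-P$ in blocks along $V\oplus V^\perp$. Each diagonal block has nuclear norm $s^2$, and each off-diagonal block has Frobenius norm at most $s$. With \eqref{eq:angles}, this gives
\begin{equation}\label{eq:blocks}
|\ip{N}{P_U-P}|\le2\|N\|\frac{\err(U)}{\lambda}+2\|NP\|_F\sqrt{\frac{\err(U)}{\lambda}} .
\end{equation}

Under the hypothesis of (i), \eqref{eq:event} gives $\|N\|\le\lambda/16$ if $C_1$ is large. Apply \eqref{eq:blocks} to $W'$ and $V_Y$ and substitute in \eqref{eq:basic}. We obtain
\[
\err(W')\le\tfrac34\err(W')+C\bigl(\|F\|_F^2+\|NP\|_F^2/\lambda\bigr).
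\]
This proves (i), and also (ii) in this case.

If the hypothesis of (i) fails, then $T\ge\sqrt n$ and $\lambda\le C_1\ell^2T/(\delta^2b)$. By \eqref{eq:event}, $\|N\|\le C\ell^2T/(\delta^2b)$. Now (ii) follows from \eqref{eq:basic} and $\ip{N}{\hat P-P_Y}\le2r\|N\|$.
\end{proof}

\subsection*{Step 5. The rounds reach the rate}

Put $\bar T=r+nr/m+2n\sigma$, so that $\epsilon^2=r\bar T/(4m)$. The hypotheses of the theorem, together with $n\le m\bar T$ and $\lambda\ge1/4$, give
\begin{equation}\label{eq:hyp}
m\ge Lr,\qquad\bar T\le4\lambda m/L,\qquad\sqrt n\le4\lambda m/\sqrt L .
\end{equation}
For a constant $A\ge2$, which we choose before $C_0$, define
\[
\kappa_l=A^{(12/11)^l},\qquad T_l=\min\{3n,2\kappa_l\bar T\},\qquad\delta_l=\frac{1}{200l^2}.
\]
We show by downward induction that, if the earlier rounds succeed, the pairs in round $l$ have noise level $T_l$. Each batch is independent of the subspace used to refine it, so we may condition on the earlier rounds. The claim holds for $l=J$, because $\kappa_J\ge n$.

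Consider round $l$. Since $J^6\le C\ell$, we have
\[
\delta_l^2b_l\ge\frac{m}{Cl^6}\ge\frac{m}{C\ell}.
\]
By \eqref{eq:hyp}, Lemma~\ref{lem:round} applies when $C_0$ is large. If $\kappa_l\le A^2\ell^3$, then $T_l\le8A^2\ell^3\lambda m/L$, so part (i) applies when $C_0$ is large in terms of $A$. Otherwise $\ell^2\le\kappa_l^{2/3}$, and we use part (ii). In both cases,
\[
\err(W')\le C_2\,l^6\kappa_l^{5/3}\,\frac{r\bar T}{m},
\]
where $C_2$ does not depend on $A$ or $C_0$. Choose $A$ so that $\kappa_l^{1/6}\ge C_2l^6$ for all $l\ge1$. As $\kappa_l^{11/6}=\kappa_{l-1}^2$, we obtain
\begin{equation}\label{eq:rec}
\err(W')\le\kappa_{l-1}^2\,\frac{r\bar T}{m}.
\end{equation}

Since $nr/m\le\bar T$, this gives $\sqrt{n\err(W')}\le\kappa_{l-1}\bar T$. Part (ii) with $T_l\le3n$ also gives $\err(W')\le C\ell^3rn/m\le n$. Hence $r+n\sigma+\sqrt{n\err(W')}\le T_{l-1}$, and Lemma~\ref{lem:level} completes the induction.

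The failure probabilities sum to less than $0.01$. For $l=1$, inequality \eqref{eq:rec} reads $\err(\hat V)\le4A^2\epsilon^2$. This proves Theorem~\ref{thm:upper}.\hfill$\square$

\subsection*{The two extensions}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
The last round falls under Lemma~\ref{lem:round}(i), because $\kappa_1\le A^2$. In that round, $\|N\|\le\lambda/16$ and $\|Z\|^2\le2\|\Sigma\|$. The norms $\|F\|_F$, $\|NP\|_F$, and $\|(I-\hat P)Z\|_F$ are all at most $C\epsilon$. By \eqref{eq:decomp} and \eqref{eq:angles},
\[
\|\hat\Sigma-ZZ^\top\|_F\le2\|Z\|\bigl(\|(I-\hat P)Z\|_F+\|F\|_F\bigr)+\|NP\|_F+\|N\|\sqrt{\err(\hat V)/\lambda}\le C\|\Sigma\|^{1/2}\epsilon .
\]
Finally, $\E\|ZZ^\top-\Sigma\|_F^2\le\E|z|^4/b_1\le C(\tr\Sigma)^2/m$, and we apply Markov's inequality.
\end{proof}

\begin{proof}[Missing readings]
Let the constants depend also on $p$ and $\alpha$. In Step 1, condition also on the indicators $o_j$ outside $S_a$. The identities $\E k_j=e_j$ and \eqref{eq:second} again give $\E\xi_j=0$ and $\E(\xi_j^2+D_{jj})=0$. Clipping does not increase $|e_j|$, and it ensures $|e_j|\le2\alpha$. So every $j$ satisfies $|\xi_j|+|D_{jj}|\le C$ and $\E\xi_j^2\le C\min\{|e_j|,1\}$, and pinning is not needed. In Step 2, compare the rates $p/3$ and $p/6$ in \eqref{eq:total}, which changes only the constants in Lemma~\ref{lem:fit}(a). Lemma~\ref{lem:level} follows as before, the first round has noise level $n$, and Steps 4 and 5 are unchanged.
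\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

We prove Theorem~\ref{thm:lower} in three steps. Again $\Delta=1/2$, and the constants are now absolute.

\subsection*{Step 1. A random tilt}

Let $v_1,\dots,v_r,f_1,\dots,f_b$ be orthonormal vectors, and let $1\le a\le\min\{r,b\}$. For $\Theta\in\R^{b\times a}$, consider
\[
z=\sqrt\lambda\sum_{i\le r}c_iv_i+\sum_{\beta\le b}s_\beta f_\beta,\qquad s_\beta=\sqrt\lambda\sum_{i\le a}\Theta_{\beta i}c_i .
\]
This defines an $R$ with $RR^\top\succeq\lambda I$. Let $P_\Theta$ project onto its row space. Give $\Theta$ independent $N(0,\tau/(\lambda a))$ entries, with $\tau>0$ to be chosen. Given $c_1,\dots,c_a$, each shift $s_\beta$ is centred Gaussian, and its variance has mean $\tau$.

We claim that if
\begin{equation}\label{eq:lowcond}
I(\Theta;\text{history})\le ab\qquad\text{and}\qquad b\tau\le10^{-4}\lambda a,
\end{equation}
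then, for some $\Theta$, the estimator has error at least $b\tau/C$ with probability at least $0.9$.

Suppose that $\|\Theta\|,\|\Theta'\|\le1$. In orthonormal bases for the first subspace and the complement of the second, the non-zero block of $(I-P_{\Theta'})P_\Theta$ is
\[
(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2}.
\]
Hence $\|\Theta-\Theta'\|_F\le2\|P_\Theta-P_{\Theta'}\|_F$.

Put $\theta=\exp(-101)$. Call $(\Theta,W)$ a success if $\|\Theta\|\le1$ and $\err(W)\le\theta^2b\tau/32$. By \eqref{eq:angles}, the matrices $\Theta$ that succeed with a fixed $W$ form a set of diameter at most $\theta\sqrt{b\tau/\lambda}$. Multiplying the volume of a ball of this radius by the maximum of the Gaussian density bounds the prior probability of the set by $(\theta\exp(1/2))^{ab}\le\exp(-100ab)$. Fano's inequality then gives
\[
\Prob\bigl((\Theta,\hat V)\text{ is a success}\bigr)\le\frac{ab+\ln2}{100ab}\le0.02 .
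\]
Moreover, $\E\|\Theta\|\le2\sqrt{b\tau/(\lambda a)}\le0.02$ by \cite[Theorem 5.32]{vershynin}, so $\Prob(\|\Theta\|>1)\le0.02$. Averaging over $\Theta$ proves the claim.

\subsection*{Step 2. Three information bounds}

In each construction below, the vectors $f_\beta$ are supported on disjoint blocks of coordinates. Block $\beta$ of an observation equals $\omega_\beta+s_\beta f_\beta$. The $\omega_\beta$ are independent of each other, of $(\Theta,c_1,\dots,c_a)$, and of the remaining coordinates, which do not depend on $\Theta$.

Let $\iota$ be a concave function such that $I(s;\omega_\beta+sf_\beta)\le\iota(\tau)$ for an independent $s\sim N(0,\tau)$ and every $\tau$. Revealing $c_1,\dots,c_a$ for each day can only increase the information. Conditional independence and Jensen's inequality then give
\begin{equation}\label{eq:info}
I(\Theta;\text{history})\le mb\,\iota(\tau).
\end{equation}

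We use de Bruijn's identity and the fact that convolution decreases Fisher information \cite{stam}. Together they show that if a real variable $\omega$ of finite variance has Fisher information $\mathcal J$, then $I(s;\omega+s)\le\tau\mathcal J/2$. The same holds for a vector shifted in one direction, by conditioning on the orthogonal component.

\emph{(a) One coordinate: $\iota(\tau)=2\sqrt\tau$.} Here $\omega=u_j+\eta_j$, and by data processing we may drop $\eta_j$. Consider the reference density $\exp(-(|y|-\frac12)_+/h)/(1+2h)$ with $h>0$. For fixed $s$, we have $\E(|u_j+s|-\frac12)_+\le s^2/2$. So the Kullback--Leibler divergence of $u_j+s$ from the reference is at most $2h+s^2/(2h)$. Its average over $s$ bounds the mutual information. Take $h=\sqrt\tau/2$.

\emph{(b) One coordinate, $\sigma>0$: $\iota(\tau)=C\tau/\sigma$.} Let $g$ be the density of $u_j+\eta_j$, and let $\varphi$ be the standard Gaussian density. For $y\ge0$, put $h=(y-\frac12)/\sigma$. Then
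\[
|g'(y)|\le\frac{\varphi(h)}{\sigma},\qquad g(y)\ge\int_h^{h+1}\varphi\ge\varphi(h)\exp(-|h|-\tfrac12).
\]
By symmetry, $\int g'^2/g\le C/\sigma$.

\emph{(c) Three coordinates: $\iota(\tau)=C\tau$.} Here $f_\beta=(1,1,1)/\sqrt3$, and $\omega$ is the noise plus an isotropic Gaussian of variance $\lambda$ on the plane $f_\beta^\perp$. By data processing, we may take $\lambda=1/4$ and $\sigma=0$. Let $\phi$ be the density of this planar Gaussian. Let $K_h\subseteq f_\beta^\perp$ be the section of the cube $[-\frac12,\frac12]^3$ at height $h$ along $f_\beta$. The density of $\omega$ is
\[
g(y,h)=\int_{K_h}\phi(y-y')\,dy' .
\]
The sections lie in the unit disc, their sides move at bounded speed, and they shrink to points at both ends. So $g$ is Lipschitz in $h$, with
\[
|\partial_hg|\le C\operatorname{per}(K_h)\max_{|y'|\le1}\phi(y-y'),\qquad
g\ge\operatorname{area}(K_h)\min_{|y'|\le1}\phi(y-y').
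\]
The square of this maximum divided by this minimum is integrable in $y$. Each $K_h$ is convex and invariant under rotation by $2\pi/3$. It therefore contains an equilateral triangle inscribed in its circumscribed circle, and $\operatorname{per}(K_h)^2\le C\operatorname{area}(K_h)$. Since $h$ ranges over a bounded interval, $\iint(\partial_hg)^2/g\le C$.

\subsection*{Step 3. The three terms}

First, let $v_1,\dots,v_r,f_1,\dots,f_b$ be the coordinate vectors, with $a=r$ and $b=n-r\ge n/2$. By \eqref{eq:info} and (a), the first condition of \eqref{eq:lowcond} holds for $\tau\le r^2/(4m^2)$. By (b), it also holds for $\tau\le\sigma r/(Cm)$. Taking the largest $\tau$ that the second condition allows gives the lower bounds
\[
\frac1C\min\Bigl\{\frac{nr^2}{m^2},r\lambda\Bigr\}\qquad\text{and}\qquad\frac1C\min\Bigl\{\frac{nr\sigma}{m},r\lambda\Bigr\}.
\]

Next, let $a=b=\lfloor r/3\rfloor$. Take $b$ disjoint blocks of three coordinates, with $f_\beta$ as in (c). Let $v_1,\dots,v_{r-2b}$ be coordinate vectors outside the blocks, and let the other $2b$ vectors $v_i$ span the planes $f_\beta^\perp$ inside the blocks. This uses $r+b\le n$ coordinates, and $r-2b\ge a$. By (c), the first condition of \eqref{eq:lowcond} holds for $\tau\le a/(Cm)$. This gives the lower bound $\min\{r^2/m,r\lambda\}/C$.

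The largest of the three lower bounds is at least $\min\{\epsilon^2,r\lambda\}/C$, which proves Theorem~\ref{thm:lower}.\hfill$\square$

\end{document}
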